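\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,float}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Riemannian Stochastic Hybrid Gradient Algorithms on Compact Manifolds: The Critical Dimension Is Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under bounded variance and mean-squared smoothness, recursive variance reduction finds an $\eps$-stationary point of a nonconvex objective with $\mathcal O(\eps^{-3})$ stochastic gradients. It has been suggested that hybrid estimators, which also use stored reference points, can approach the cost $\eps^{-2}$ of estimating a single gradient. We decide this question on every fixed closed connected Riemannian manifold, for the task of finding an $\eps$-stationary point whose value is at most the initial value. The cost $\tO(\eps^{-2})$ is attainable if and only if the dimension $d$ is at most five. A multilevel hybrid algorithm attains it for $d\le5$, while for $d\ge6$ every randomized algorithm needs $\Omega(\eps^{-2-1/300})$ gradients. The exponent $3$ is not optimal in any fixed dimension, and for large $d$ we prove upper and lower bounds that both have exponent $3-13/d+\mathcal O(d^{-2})$. On spheres, the lower bounds for $d\ge6$ hold without the condition on the value. All constants depend on the manifold.
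\end{abstract}

\section{Introduction}

Let $\M$ be a compact connected Riemannian manifold without boundary, of dimension $d$. We study the stochastic problem
\begin{equation*}
 \min_{x\in\M} f(x):=\E_\xi[f_\xi(x)], \tag{P}
\end{equation*}
where an algorithm sees only the gradients of the sampled functions $f_\xi$. Finite sums are the case in which $\xi$ is uniform on $\{1,\dots,n\}$. Principal component analysis, subspace tracking and independent component analysis lead to problems of this form on spheres and on Grassmann and Stiefel manifolds.

The basic method for (P) is Riemannian stochastic gradient descent (R-SGD) \cite{Bonnabel}. Its variance can be reduced by evaluating one sample at two points. R-SVRG compares the current point with a stored reference point \cite{ZRS,SKM}, and R-SRG compares it with the previous iterate \cite{KSM}. Under mean-squared smoothness, recursive estimators reach $\|\grad f\|\le\eps$ with $\tO(\eps^{-3})$ gradient evaluations \cite{Fang,ZZS,HanGao}. In terms of the number $Q$ of evaluations, the squared gradient norm decays like $Q^{-2/3}$.

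Yang \cite{Yang} combined the R-SGD, R-SVRG and R-SRG directions in one hybrid estimator. For finite sums with iterates in a compact set, that paper gives rates arbitrarily close to $1/S$ after $S$ epochs, and it suggests that the hybrid also improves on the exponent $2/3$ for the online problem. Each epoch there begins with a full gradient, so the online question is left unanswered. \emph{Can the rate $1/Q$, that is, the cost $\eps^{-2}$, be attained on a compact manifold from stochastic gradients alone?}

The $\Omega(\eps^{-3})$ lower bound of Arjevani et al.\ \cite{Arjevani} does not decide this, because its dimension grows polynomially in $1/\eps$. Stationary points in fixed dimension have been studied for exact oracles by Vavasis \cite{Vavasis}, Bubeck and Mikulincer \cite{BM}, and Hollender and Zampetakis \cite{HZ}. Recently Ou \cite{Ou} determined the randomized query exponent on the cube for $d\ge3$. With a mean-squared smooth stochastic oracle the difficulty is different. Exact values are unavailable, and the price of comparing two points depends on their distance.

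We call $x$ an $\eps$-solution if $\|\grad f(x)\|\le\eps$ and $f(x)\le f(x_0)$, where $x_0$ is the initial point. Let $Q_\M(\eps)$ be the least number of gradient evaluations that suffices to find one, under a bounded second moment and mean-squared smoothness. Our \textbf{contributions} are the following.

1) We show that $Q_\M(\eps)=\tO(\eps^{-2})$ for $d\le5$, which is optimal up to logarithms (Theorem~\ref{T1}). The algorithm uses a hybrid estimator whose reference points are stored at all spatial scales. It also recovers differences of function values from gradients.

2) We show that $Q_\M(\eps)=\Omega(\eps^{-2-1/300})$ for every $\M$ with $d\ge6$ (Theorem~\ref{T3}). Hence five is exactly the critical dimension. The bound applies to all randomized algorithms, even when they reuse samples.

3) We show that $Q_\M(\eps)=\tO(\eps^{-a_d^+})$ for $d\ge6$ and $Q_\M(\eps)=\widetilde\Omega(\eps^{-a_d^-})$ for $d\ge10$, where
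\begin{equation}\label{exponents}
 a_d^+=3-\frac{13d-20}{d^2+7d-12},\qquad a_d^-=3-\frac{13d-27}{d^2+2d-9}
\end{equation}
(Theorems~\ref{T2} and~\ref{T3}). Thus $\eps^{-3}$ can be improved polynomially on every fixed $\M$. The first-order term of the improvement is sharp, since $3-13/d<a_d^-<a_d^+<3-13/d+111/d^2$.

4) On spheres we remove the requirement $f(x)\le f(x_0)$ from the lower bounds for $d\ge6$. The worst-case rate $\E\|\grad f\|^2=\tO(1/Q)$ is therefore attainable on $S^d$ if and only if $d\le5$ (Corollary~\ref{C1}).

The table lists some of the exponents. For $d\ge6$ we do not determine the exact one.
\begin{center}
\begin{tabular}{lccccc}\toprule
$d$&$\le5$&$6$&$10$&$20$&$100$\\\midrule
lower bound&$2$&$2.003$&$2.072$&$2.459$&$2.875$\\
upper bound&$2$&$2.122$&$2.304$&$2.546$&$2.881$\\\bottomrule
\end{tabular}
\end{center}

Several ingredients come from earlier work. The estimator follows the ideas of multilevel parametric integration \cite{HS} and nested variance reduction \cite{ZXG}. Algorithm~\ref{A2} adapts the cut-and-flow method of \cite{BM}. Algorithm~\ref{A3} uses Aldous' random warm start for local search \cite{Aldous}; for the gain from randomization with exact oracles, see \cite{Ou}. Lower bounds based on a long hidden valley go back to \cite{Vavasis}, and hiding a term in a rare sample is the device of \cite{Arjevani}. The main new ingredient is a branching valley whose downhill branch is selected by a shallow perturbation hidden at every scale.

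Section 2 fixes the setting. Section 3 gives the algorithms and the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. The technical lemmas are proved in Appendix~\ref{app}.

\emph{Notation.} The constants $c,C>0$ depend only on $\M$ and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$. The symbols $\tO$ and $\widetilde\Omega$ hide such constants and powers of $\log(1/\eps)$. The accuracy $\eps$ is always sufficiently small. The class $C^{1,1}$ consists of functions with Lipschitz gradient, and bounds on their Hessians are meant almost everywhere.

\section{Preliminaries and Assumptions}

\subsection{Preliminaries}

We write $\Exp_x$ for the exponential map, $\Gamma_y^x$ for parallel transport from $y$ to $x$ along a minimizing geodesic, and $\mathbb B(x,h)$ for an open ball. Let $\Cov(S,h)$ be the least number of closed balls of radius $h$ that cover $S\subset\M$.

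Fix $h_0\in(0,1)$ so small that, for every $x$, the map $\Exp_x^{-1}$ is defined and $2$-bi-Lipschitz on $\mathbb B(x,10h_0)$. Put $h_k=2^{-k}h_0$, and let $\N_k$ be a maximal $h_k$-separated subset of $\M$. Every point lies within $h_k$ of $\N_k$. Comparing volumes of small balls gives
\begin{equation}\label{nets}
 |\N_k|\le Ch_k^{-d},\qquad |\{z\in\N_k:\dist(z,S)\le10h_k\}|\le C\Cov(S,h_k).
\end{equation}

We use the median-of-means estimator \cite{NY}, applied to each coordinate. If a random vector in $\R^d$ has second moment at most $v^2$, then $C(1+v^2/a^2)\log(2/\beta)$ independent copies estimate its mean to accuracy $a$, with probability at least $1-\beta$. We denote the estimate by $\mathrm{Mean}_a[\cdot]$.

\subsection{Assumptions}

\textbf{Assumption 1.} The functions $f$ and $f_\xi$ are continuously differentiable, and $f_\xi$ depends measurably on $\xi$. For all $x$, we have $\E[\grad f_\xi(x)]=\grad f(x)$ and $\E\|\grad f_\xi(x)\|^2\le1$.

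\medskip\noindent
\textbf{Assumption 2.} For all $x,y$, we have $\E\|\grad f_\xi(x)-\Gamma_y^x\grad f_\xi(y)\|^2\le\dist(x,y)^2$.

\medskip
Both constants can be made equal to $1$ by scaling $f$. The assumptions imply that $f$ and $\grad f$ are $1$-Lipschitz. Since $f$ has a critical point, Assumption 2 bounds $\|\grad f\|$ by the diameter of $\M$. A bound on the variance is thus equivalent, up to constants, to the bound on the second moment.

\begin{definition}
An algorithm knows $\M$, $x_0$ and $\eps$. In one query it chooses a point $x$ and either a fresh independent sample $\xi$ or an earlier one, and it receives $\grad f_\xi(x)$. The complexity $Q_\M(\eps)$ is the least $Q$ such that some randomized algorithm with at most $Q$ queries returns an $\eps$-solution, with probability at least $1/2$, on every problem satisfying Assumptions 1 and 2.
\end{definition}

Every objective on a closed manifold has a maximum. The condition $f(x)\le f(x_0)$ prevents an algorithm from solving (P) by climbing to it.

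\section{Riemannian Stochastic Hybrid Gradient Algorithms with Multilevel Reference Points}

We first construct estimates of the gradient and of the value on all of $\M$, and then treat small and large dimensions separately. Throughout this section $f(x_0)=0$, and $\delta\ge\eps$ is a small accuracy for function values. The next lemma provides an interpolation rule that cancels first-order terms.

\begin{lemma}\label{L1}
For every $x\in\M$ and $k\ge0$ there are at most $d+1$ points $p_i=\Exp_x(v_i)\in\N_k$ and weights $\mu_i\ge0$ such that $\|v_i\|\le4h_k$, $\sum_i\mu_i=1$ and $\sum_i\mu_iv_i=0$.
\end{lemma}

We fix one such choice and call it the level-$k$ stencil of $x$. Let $k_V$ be the least $k$ with $h_k\le\eps/16$, and let $k_f$ be the least $k$ with $16h_k^2\le\delta$. Put $a=\eps/(16(k_V+1))$ and $b=\delta/(2(k_f+1))$. Below, $U$ is uniform on $[0,1]$ and independent of $\xi$.

\begin{algorithm}[H]
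\caption{Multilevel hybrid estimator}\label{A1}
\begin{algorithmic}[1]
\State Each $V_k(z)$ and $\hat f_k(z)$ is computed from fresh samples when it is first needed, and is then stored.
\State For $z\in\N_0$, take a minimizing geodesic $\gamma:[0,1]\to\M$ from $x_0$ to $z$ and set
\[V_0(z)=\mathrm{Mean}_a[\grad f_\xi(z)],\qquad \hat f_0(z)=\mathrm{Mean}_b[\langle\grad f_\xi(\gamma(U)),\gamma'(U)\rangle].\]
\State For $z\in\N_k$ with $k\ge1$, take a nearest point $z'\in\N_{k-1}$ and set
\[V_k(z)=\Gamma_{z'}^zV_{k-1}(z')+\mathrm{Mean}_a[\grad f_\xi(z)-\Gamma_{z'}^z\grad f_\xi(z')].\]
\State For $z\in\N_k$ with $k\ge1$, take its level-$(k-1)$ stencil, put $y_i=\Exp_z(Uv_i)$, and set
\[\hat f_k(z)=\sum_i\mu_i\hat f_{k-1}(p_i)-\mathrm{Mean}_b\Big[\sum_i\mu_i\big\langle\Gamma_{y_i}^z\grad f_\xi(y_i)-\grad f_\xi(z),v_i\big\rangle\Big].\]
\State For $x\in\M$, set $V(x)=\Gamma_z^xV_{k_V}(z)$, where $z\in\N_{k_V}$ is nearest to $x$. Set $\hat f(x)=\sum_i\mu_i\hat f_{k_f}(p_i)$, using the level-$k_f$ stencil of $x$.
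\end{algorithmic}
\end{algorithm}

The coarsest level is an R-SGD estimate. The correction between levels is recursive, as in R-SRG. Each stored node is reused as a reference point, as in R-SVRG. We take the failure probability of each mean to be a sufficiently high power of $\eps$.

\begin{lemma}\label{L2}
Under Assumptions 1 and 2, with probability at least $1-\eps^2$,
\begin{equation}\label{good}
 \|V(x)-\grad f(x)\|\le\eps/8\quad\text{and}\quad|\hat f(x)-f(x)|\le\delta\qquad\text{for all }x\in\M.
\end{equation}
Let $S\subset\M$ be any set, possibly chosen adaptively. The numbers of queries needed to evaluate $V$ and $\hat f$ on $S$ are, respectively,
\begin{equation}\label{cost}
 \tO\Big(\eps^{-2}\max_{k\le k_V}h_k^2\Cov(S,h_k)\Big)\qquad\text{and}\qquad
 \tO\Big(\delta^{-2}\max_{k\le k_f}h_k^4\Cov(S,h_k)\Big).
\end{equation}
\end{lemma}

The proofs of both lemmas are in Appendix~\ref{app}. The algorithms use two subroutines.

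\begin{itemize}
\item $\textsc{Min}(S)$ returns a minimizer of $\hat f$ over a fixed finite $\delta$-net of $S$. On the event \eqref{good}, the returned point has value at most $\inf_Sf+3\delta$.
\item $\textsc{Descend}(x)$ repeats the following step $\lceil220\delta/\eps^2\rceil$ times and returns the last point. If $\|V(x)\|\le3\eps/4$, the whole algorithm stops and outputs $x$. Otherwise $x$ is replaced by $\Exp_x(-\frac\eps4V(x)/\|V(x)\|)$.
\end{itemize}

\begin{lemma}\label{L3}
On the event \eqref{good}, $\textsc{Descend}$ follows a continuous path along which $f$ decreases. It either outputs a point with $\|\grad f\|\le\eps$ or lowers $f$ by at least $20\delta$. It uses $\tO(\eps^{-2})$ queries if $\delta=\eps$. For $d\ge2$ and general $\delta$, it uses $\tO(\eps^{-2}(\delta/\eps)^{(d-2)/(d-1)})$ queries.
\end{lemma}
\begin{proof}
At an output point, $\|\grad f\|\le7\eps/8$. At the start of a step, the derivative of $f$ in the unit direction of motion is at most $-5\eps/8$. It remains at most $-3\eps/8$ during the step, so $f$ drops by at least $3\eps^2/32>\eps^2/11$.

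The path $S$ has length at most $C\ell$, where $\ell=\delta/\eps\ge1$. Hence $h^2\Cov(S,h)\le C\min\{\ell h,h^{2-d}\}$ for $h\le h_0$. This is at most $C$ if $\ell=1$, and at most $C\ell^{(d-2)/(d-1)}$ if $d\ge2$. Now apply \eqref{cost}.
\end{proof}

\subsection{Dimension at most five}

By \eqref{cost}, the values on a four-dimensional surface cost no more than a single value, up to logarithms. For $d\le5$, such surfaces are large enough to cut $\M$ into pieces.

\begin{algorithm}[H]
\caption{Hybrid algorithm with cuts}\label{A2}
\begin{algorithmic}[1]
\State Set $\delta=\eps$, $\Omega_0=\M$ and $x^0=\textsc{Descend}(x_0)$.
\For{$k=1,\dots,k_V$}
\State $S_k=\Omega_{k-1}\cap\bigcup_{z\in\N_k}\partial\mathbb B(z,2h_k)$
\State $x^k=\textsc{Descend}(\textsc{Min}(S_k\cup\{x^{k-1}\}))$
\State $\Omega_k=\Omega_{k-1}\cap\mathbb B(z,2h_k)$, where $z\in\N_k$ is nearest to $x^k$
\EndFor
\State \textbf{Output:} $x^{k_V}$
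\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T1}
Suppose that Assumptions 1 and 2 hold and $d\le5$. Algorithm~\ref{A2} makes $\tO(\eps^{-2})$ queries and returns an $\eps$-solution with probability at least $1-\eps^2$. Conversely, $Q_\M(\eps)\ge c\eps^{-2}$ in every dimension.
\end{theorem}
\begin{proof}
Assume \eqref{good}. We claim that, as long as the algorithm has not stopped,
\[x^k\in\Omega_k,\qquad f(x^k)\le-20\delta,\qquad f>f(x^k)+3\delta\ \text{ on }\partial\Omega_k.\]
This holds for $k=0$ because $\partial\M$ is empty. Suppose it holds for $k-1$. The next descent starts in $\Omega_{k-1}$, at a value at most $f(x^{k-1})+3\delta<0$. It therefore cannot reach $\partial\Omega_{k-1}$, and if it stops it outputs an $\eps$-solution. Otherwise
\[f(x^k)\le\min\{f(x^{k-1}),\inf\nolimits_{S_k}f\}-17\delta.\]
Since $\partial\Omega_k\subset\partial\Omega_{k-1}\cup S_k$, the claim follows.

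For $k=k_V$, the minimum of $f$ over $\overline{\Omega}_k$ is attained in the open set $\Omega_k$. This gives a critical point within $4h_k\le\eps$ of $x^k$, so $x^k$ is an $\eps$-solution.

Only $C$ of the spheres in line 3 meet $\Omega_{k-1}$, and each is a uniformly Lipschitz image of $S^{d-1}$. Thus $h^4\Cov(S_k\cup\{x^{k-1}\},h)\le Ch^{5-d}\le C$. By Lemmas~\ref{L2} and~\ref{L3}, each of the $\mathcal O(\log(1/\eps))$ rounds costs $\tO(\eps^{-2})$.

For the converse, fix a smooth function $g$ with gradient and Hessian bounded by $1$, such that $g(x_0)=0$ is a regular value. Let $f_\xi=\xi g$, where $\xi\in\{-1,1\}$ has mean $C\eps$ or $-C\eps$. A common $\eps$-solution of the two problems would lie on $\{g=0\}$, where $\|\grad g\|\ge c$. For large $C$ there is none.

An algorithm with success probability $1/2$ can be repeated a constant number of times. Each of its outputs can be tested with $\mathcal O(\eps^{-2})$ samples, but we can avoid this test by using three problems. Add a third problem $f=C\eps\tilde g$, and choose $g$ and $\tilde g$ to be Morse functions with disjoint critical sets, keeping the properties of $g$ above. Realize all three as $f_\xi=(\xi_1g+\xi_2\tilde g)/2$, with independent signs of means $0$ or $\pm2C\eps$. For large $C$, the three solution sets are pairwise disjoint. The laws of $Q$ samples have relative entropy $\mathcal O(Q\eps^2)$ with respect to the law of fair signs. Under fair signs, one of the three sets receives the output with probability at most $1/3$. By Pinsker's inequality, success probability $1/2$ on that problem requires $Q\ge c\eps^{-2}$.
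\end{proof}

\subsection{Dimension at least six}

For larger $d$ we replace cuts by the exploration of a small sublevel set. The \emph{cells} are the closed balls of radius $h_{k_f}$ centered at $\N_{k_f}$. There are $N\le C\delta^{-d/2}$ of them. Two cells are adjacent if they intersect, and each cell has at most $C$ neighbors. The \emph{score} of a cell $S$ is $\hat f(\textsc{Min}(S))$. On the event \eqref{good}, it is within $2\delta$ of $\min_Sf$.

\begin{algorithm}[H]
\caption{Hybrid algorithm with sublevel exploration}\label{A3}
\begin{algorithmic}[1]
\State Set $\delta=\eps^{4(3d-4)/(d^2+7d-12)}$ and $x^1=\textsc{Descend}(x_0)$.
\State Draw $\lceil2\sqrt N\log(1/\eps)\rceil$ independent uniform cells. Let $S_*$ have the least score $\vartheta$ among them.
\State $x^2=\textsc{Descend}(\textsc{Min}(S_*\cup\{x^1\}))$
\State Starting from a cell that contains $x^2$, explore its connected component among the cells of score less than $\vartheta$. Abort if more than $\sqrt N$ such cells are found. Let $\Omega$ be their union.
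\State Run $\textsc{Descend}(\textsc{Min}(\Omega))$. After an abort, or if no descent has stopped, output $x_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T2}
Suppose that Assumptions 1 and 2 hold and $d\ge6$. Algorithm~\ref{A3} makes $\tO(\eps^{-a_d^+})$ queries and returns an $\eps$-solution with probability at least $1-2\eps^2$.
\end{theorem}

\begin{remark}\label{R1}
Since $\|\grad f\|\le1$, the outputs of Algorithms~\ref{A2} and~\ref{A3} also satisfy $\E\|\grad f\|^2\le3\eps^2$.
\end{remark}

\begin{proof}
Condition on the estimates at all nodes, and assume \eqref{good}. With probability at least $1-\eps^2$, line 2 draws one of the $\lceil\sqrt N\rceil$ cells of lowest score. Then at most $\sqrt N$ cells have score less than $\vartheta$, and the algorithm does not abort.

If the first two descents do not stop, then $f(x^2)\le\min\{\vartheta+2\delta,f(x^1)\}-17\delta$. So every cell containing $x^2$ has score less than $\vartheta$. The last descent starts at a value at most $f(x^2)+3\delta\le\vartheta-12\delta$. Every cell that meets its path has score at most $\vartheta-10\delta$. As the path is connected, it stays in $\Omega$. It can thus lower $f$ by at most $3\delta$, and by Lemma~\ref{L3} it must stop. All three descents start at values at most $f(x_0)$, so the output is an $\eps$-solution.

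The function $\hat f$ is evaluated on $\tO(\delta^{-d/4})$ cells. By \eqref{cost}, this costs
\[\tO\Big(\delta^{-2}\max_hh^4\min\{h^{-d},\delta^{-d/4}\}\Big)=\tO(\delta^{-(d+4)/4}).\]
The descents cost $\tO(\eps^{-2}(\delta/\eps)^{(d-2)/(d-1)})$. For our choice of $\delta$, both costs have the exponent $(d+4)(3d-4)/(d^2+7d-12)=a_d^+$.
\end{proof}

\section{Lower Bounds for All Randomized Algorithms}

We now show that the restriction $d\le5$ cannot be removed, and that the term $13/d$ is correct.

\begin{theorem}\label{T3}
If $d\ge6$, then $Q_\M(\eps)=\Omega(\eps^{-2-1/300})$. If $d\ge10$, then $Q_\M(\eps)=\widetilde\Omega(\eps^{-a_d^-})$. The hard problems are finite sums satisfying Assumptions 1 and 2, and the bounds hold even if the algorithm chooses the index of each queried component.
\end{theorem}

The hard objective contains a valley that descends through $K$ stages. In each stage the valley branches into a tree of thin lanes. A shallow \emph{trail}, visible only in rare components, makes one lane run downhill while the others run uphill. All lanes then fade out. The downhill lane is continued by a \emph{connector}, which is also hard to detect and which leads to the next tree. We build the valley in a long cylinder and wind the cylinder into a coordinate ball.

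\subsection{The hard finite sum}

Put $\nu=d-1\ge5$, and let $K$ be a large integer. In this section $a\lesssim b$ means $a\le C(\log K)^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. We use two choices of parameters.
\begin{center}
\begin{tabular}{lccccc}\toprule
&$p$&$w$&$L$&$s$&$\tau_*$\\\midrule
Regime I ($d\ge6$)&$\lceil K^{1/\nu}\rceil$&$K^{-39}$&$\lceil7\nu\log_2K\rceil$&$\sigma L^{-3}$&$K^{-12}$\\
Regime II ($d\ge10$)&$1$&$K^{-5/(d-9)}$&$\lceil2\log_2\Lambda\rceil$&$w$&$2\nu w$\\\bottomrule
\end{tabular}
\end{center}
Here $\Lambda=Kp/w^2$ and $\sigma=2^{-L/\nu}$. A tree has $L$ levels, its lanes have width about $w$, and its leaves are about $\sigma$ apart. A connector has width about $s$. In both regimes $L\asymp\log K$ and
\begin{equation}\label{scales}
 w\le s\le\sigma L^{-3},\qquad 2\nu w\le\tau_*\le\sigma L^{-3}.
\end{equation}

Let $\chi(u)$ equal $1$ for $u\le1$, $\cos^2(\pi(u-1)/2)$ for $1\le u\le2$, and $0$ for $u\ge2$. Then $\chi\in C^{1,1}$ and
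\begin{equation}\label{chi}
 -\chi'=\pi\sqrt{\chi(1-\chi)}.
\end{equation}
The cross-section of a connector is $\omega(y)=\chi(1+(|y|-w)/s)$, for $y\in\R^\nu$. The cylinder is
\[Z=\{(t,y):0\le t\le T,\ |y|\le R\},\qquad T=(K+1)(L+p+10),\quad R=20\nu p.\]
We refer to $t$ as time. Put $R_0=d+5$. The following lemma winds $Z$ into a ball and supplies the rest of the objective.

\begin{lemma}\label{L4}
There are numbers $\lambda\approx K^{-1/d}/p$ and $A\approx Kp$, a smooth function $B$ on $[0,T]$, an embedding $\Psi:Z\to\{0<|x|<R_0\}\subset\R^d$, and a function $F_0$ on $\R^d\setminus\Psi(Z)$ with the following properties.
\begin{enumerate}
\item[(i)] $L^2\le B'\le CL^2$, $B\approx Kp$ and $|B''|\lesssim Kp$.
\item[(ii)] The singular values of $\mathrm D\Psi$ are $\asymp\lambda$, and $\|\mathrm D^2\Psi\|\le C\lambda$.
\item[(iii)] Suppose that $G\in C^{1,1}(Z)$ equals $B(t)(1-2\omega(y))$ near $t=0$ and equals $B(t)$ near $t=T$ and near $|y|=R$. Then $A^{-1}G\circ\Psi^{-1}$ and $F_0$ together form a $C^{1,1}$ function on $\R^d$.
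\item[(iv)] $\|\nabla F_0\|\ge c/(A\lambda)$ and $\|\nabla F_0\|+\|\nabla^2F_0\|\le C(\lambda w)^{-2}$. Moreover $F_0(0)\le1$, and $F_0(x)=2|x|$ for $|x|\ge2R_0$.
\end{enumerate}
\end{lemma}

We now describe the parts of $G$.

\paragraph{Lanes.} For $1\le\ell\le L$, let $b_\ell=2^{-\ell/\nu}$, and let $\mathbf i_\ell$ be the coordinate vector of $\R^\nu$ with index $\ell$ modulo $\nu$. Level $\ell$ is the time interval $[\ell-1,\ell]$. Choose a $C^{1,1}$ function $m_\ell$ that equals $0$ for $t\le\ell-3/4$, equals $b_\ell$ for $t\ge\ell-1/4$, and satisfies
\[0\le m_\ell'\le4b_\ell,\qquad-16b_\ell\le m_\ell''\le16/w,\qquad m_\ell'=4b_\ell\ \text{ whenever }w\le m_\ell\le b_\ell/2.\]
For example, accelerate uniformly during a time $w/(4b_\ell)$, keep the speed $4b_\ell$ up to the position $b_\ell/2$, and brake uniformly during a time $1/4$. Let $\bar m_\ell$ be the convolution of $m_\ell$ with a fixed smooth probability density supported in $[0,1/200]$. Then
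\begin{equation}\label{lag}
 0\le m_\ell-\bar m_\ell\le b_\ell/50,\quad (m_\ell-\bar m_\ell)'\ge-b_\ell/10,\quad0\le\bar m_\ell'\le4b_\ell,\quad|\bar m_\ell''|\le Cb_\ell.
\end{equation}
A word $e\in\{-1,1\}^L$ defines a lane and its smoothed version:
\[y_e(t)=\sum_\ell e_\ell m_\ell(t)\mathbf i_\ell,\qquad\bar y_e(t)=\sum_\ell e_\ell\bar m_\ell(t)\mathbf i_\ell.\]
All lanes lie in $[-2,2]^\nu$. They have the following separation property.
\begin{quote}
(S) During level $\ell$, two lanes whose words differ before position $\ell$ are at least $2b_\ell$ apart. For $t\ge L$, distinct lanes are at least $2\sigma$ apart.
\end{quote}
Indeed, the step lengths in one coordinate halve each time, so two different signed sums differ by at least twice the last step. In the coordinate $\mathbf i_\ell$, this gap is at least $4b_\ell$ before level $\ell$, and level $\ell$ reduces it by at most $2b_\ell$.

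\paragraph{Trees.} A lane splits according to the profile
\[J(m,\eta)=\begin{cases}\chi\big(\frac{|\eta|-m}w\big),&|\eta|\ge m,\\[2pt]
1-\big(1-\chi(\frac{m-\eta}w)\big)\big(1-\chi(\frac{m+\eta}w)\big),&|\eta|\le m.\end{cases}\]
Both formulas equal $1$ where $\big||\eta|-m\big|\le w$, so $J\in C^{1,1}$. Also, $J(m,\eta)=\chi(\big||\eta|-m\big|/w)$ if $m=0$ or $m\ge2w$. During level $\ell$, with $i$ the index of $\mathbf i_\ell$, define
\[Y(t,y)=\sum_{z}J(m_\ell(t),y_i-z_i)\prod_{i'\ne i}\chi(|y_{i'}-z_{i'}|/w).\]
The sum runs over the $2^{\ell-1}$ \emph{parents} $z=y_e(\ell-1)$, and its terms have disjoint supports. The definitions agree where consecutive levels meet. We extend $Y$ so that it is constant in $t$ for $t\le0$ and for $t\ge L$.

\paragraph{Trails.} Let $I_k(t)=\chi(1+\dist(t,[-k,L+k]))$ and $\rho(t)=2^{-t/\nu}/10$. During level $\ell$ we have $b_\ell/10\le\rho\le b_\ell/8$. Fix a smooth bump $\psi$ supported in $[-1,0]$ and equal to $1$ on $[-4/5,-1/5]$. Put $n_e(t)=\sum_\ell e_\ell\psi(t-\ell)\mathbf i_\ell$. The trail of the word $e$ is
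\[H_e(t,y)=I_3(t)\,\chi(|z|)\,\big(3(t+5)+\langle n_e(t),z\rangle\big),\qquad z=\frac{y-\bar y_e(t)}{\rho(t)}.\]

\paragraph{Funnels.} For each $\tau\le\tau_*$ of the form $2^{i/3}w/2$ with an integer $i\ge0$, put
\[\Phi_\tau(t,y)=(I_2(t)-I_0(t))\sum_z\tau\,\chi(|y-z|/\tau).\]
Here $z=0$ for $t\le0$, and $z$ runs over the leaves $y_e(L)$ for $t\ge L$. On $[0,L]$ the function vanishes. Let $\Phi=\sum_\tau\Phi_\tau$. At most three terms have a nonzero $y$-gradient at any point, and $\sum_\tau\tau\le C$. Hence $\|\nabla\Phi\|\le C$.

\paragraph{Random choices.} Put $t_j=j(L+p+10)$. Stage $j\in\{1,\dots,K\}$ contains the $p^\nu$ \emph{boxes}
\[[t_j-4,t_j+L+4]\times(10k+(-5,5)^\nu),\qquad k\in\{1,\dots,p\}^\nu.\]
Each box receives a point $u_{jk}\in10k+[-1,1]^\nu$ and a word $e_{jk}$. Each stage receives a \emph{true box} $k_j$ and an offset $o_j\in\R^\nu$ with $|o_j|\le\sigma L^{-3}$. All these choices are uniform and independent. Write $u_j$ and $e_j$ for the point and the word of the true box. The root of tree $j$ is $r_j=u_j+o_j$, and its true leaf is $l_j=r_j+y_{e_j}(L)$. Put $l_0=0$.

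For $0\le j<K$, connector $j$ has the center line
\[g_j(t)=\mu_j(t)l_j+(1-\mu_j(t))r_{j+1},\qquad\mu_j(t)=\chi\big(1+(t-t_j-L-6)/p\big).\]
It moves only between stages, with bounded speed and acceleration. Its \emph{first half} consists of the times with $\mu_j\ge1/2$.

\paragraph{The objective.} Let $\alpha_j(t)=I_1(t-t_j)$ for $j\ge1$. Let $\beta_0=1-\alpha_1$ on $[0,t_1]$, and let $\beta_j=1-\alpha_j-\alpha_{j+1}$ on $[t_j+L,t_{j+1}]$ for $1\le j<K$. Outside these intervals the $\beta_j$ vanish. The profile of the whole valley is
\[X(t,y)=\sum_{j=1}^K\alpha_j(t)Y(t-t_j,y-r_j)+\sum_{j=0}^{K-1}\beta_j(t)\,\omega(y-g_j(t))\in[0,1].\]
With $\kappa(t)=\sum_{j=1}^KI_2(t-t_j)$, define the floor $\varphi$ and the depth $D$ by
\[\varphi(0)=-B(0),\qquad\varphi'=\kappa-(1-\kappa)B',\qquad D=B-\varphi.\]
Since $|\varphi'|\le B'$, we have $2B(0)\le D\le2B$, and so $D\approx Kp$. For a small constant $c_0>0$, set
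\begin{equation}\label{G}
 G=B-DX-\sum_{j,k}H_{e_{jk}}(t-t_j,y-u_{jk})-c_0\sum_j\Phi(t-t_j,y-r_j).
\end{equation}
Every box contains a trail, but only the true box contains a tree. The tree and the funnels do not depend on the word $e_j$.

\begin{lemma}\label{L5}
For every outcome of the random choices, $\|\nabla G\|\ge c$ at every point of $Z$ outside the support of the last tree $\alpha_K(t)Y(t-t_K,y-r_K)$.
\end{lemma}

Lemmas~\ref{L4} and~\ref{L5} are proved in Appendix~\ref{app}.

\paragraph{The components.} We split $G-B$ into \emph{pieces} $G_P$. There is one piece for each tree, one for each connector, and one for each funnel $\Phi_\tau$ of each stage. Each trail is split further by the partition of unity $\chi(1+|t-t_j-i|)$, where $-4\le i\le L+4$. The \emph{modulus} $n_P$ of a piece is the largest power of two that does not exceed the entry in the last column.
\begin{center}
\begin{tabular}{lcc}\toprule
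piece&$\|\nabla G_P\|+\|\nabla^2G_P\|\lesssim$&bound on $n_P$\\\midrule
tree, or connector $0$&$Kp/w^2$&$1$\\
connector $j\ge1$&$Kp/s^2$&$(s/w)^4$\\
funnel of scale $\tau$&$1/\tau$&$\tau^2\Lambda^2$\\
part $i$ of a trail&$1/\rho(i)^2$&$\rho(i)^4\Lambda^2$\\\bottomrule
\end{tabular}
\end{center}
The middle column follows by differentiation, using \eqref{lag} for the trails. All entries in the last column are at least $1$. Give each piece an independent uniform residue $i_P$ modulo $n_P$. Put $n=\max_Pn_P$ and
\[G_i=B+\sum_Pn_P\mathbf 1[i\equiv i_P\bmod n_P]\,G_P,\qquad1\le i\le n.\]
Then $G=\frac1n\sum_iG_i$, and each $G_i$ satisfies the boundary conditions of Lemma~\ref{L4}(iii). At most $CL$ pieces are present at any point. Minkowski's inequality and the table therefore give
\begin{equation}\label{mss}
 \frac1n\sum_i\big(\|\nabla G_i\|^2+\|\nabla^2G_i\|^2\big)\lesssim\Lambda^2.
\end{equation}

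\subsection{The number of queries}

A query $(t,y,i)$ \emph{touches} a piece $P$ if $(t,y)$ lies in the support of $G_P$ and $i\equiv i_P\bmod n_P$. If some pieces are deleted from the components, the queries of an algorithm are unchanged up to and including the first one that touches a deleted piece.

\begin{lemma}\label{L6}
There is a number $q\approx\Lambda^{-2}$ such that every algorithm with $Q\le K/(500q)$ queries touches the last tree with probability at most $1/5$.
\end{lemma}
\begin{proof}
We may fix the internal randomness of the algorithm. We first prove three bounds for a single fixed query, with $q=(\log K)^C\Lambda^{-2}$ and $C$ large.

\emph{(a) The query touches a given trail with probability at most $q$.} This uses only the word and the residues of that trail. By (S), the point lies in the support for at most a fraction $C\rho^\nu$ of the words, where $\rho$ is the scale of the trail at the time of the query. The probability is thus at most $C\rho^{\nu-4}\Lambda^{-2}\le q$.

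\emph{(b) The query touches the first half of connector $j\ge1$ with probability at most $q$.} This uses only $e_j$ and the residue of the connector. By (S) and \eqref{scales}, at most one word puts the point in the support. The probability is thus at most $2\sigma^\nu(w/s)^4$. In Regime II this is at most $2\Lambda^{-2}$. In Regime I we have $w^4\le K^3\Lambda^{-2}$, so it is $\lesssim\sigma^{\nu-4}K^3\Lambda^{-2}\le\Lambda^{-2}$.

\emph{(c) The query touches tree $j$, a funnel of stage $j$, the first half of connector $j$, or the second half of connector $j-1$ with probability at most $q/K$, for $j\ge2$.} Each of these cross-sections is translated by a multiple of $r_j$ that lies between $1/2$ and $1$. In Regime I we use only the residues and $u_j$, whose density is at most $1$. The probabilities for the tree, for one funnel and for a connector are bounded by constant multiples of
\begin{align*}
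 \sigma^{-\nu}w^\nu&\lesssim K^{159-32\nu}\Lambda^{-2},\\
 \sigma^{-\nu}\tau^{\nu-2}\Lambda^{-2}&\lesssim K^{24-5\nu}\Lambda^{-2},\\
 s^{\nu-4}w^4&\le K^{31-7\nu}\Lambda^{-2}.
\end{align*}
All three powers of $K$ are at most $K^{-1}$, because $\nu\ge5$. In Regime II we use only $o_j$. The cross-sections lie within $Cw$ of the lanes or of the center line. By (S), at most two distinct lane positions are within $\sigma/2$ of a given point. The probability is thus $\lesssim(w/\sigma)^\nu\asymp w^\nu\Lambda^2=K^{-1}\Lambda^{-2}$. This proves (c). Note that the time of a query determines the index $j$ that is relevant in (c).

Now let slab $j$ be the time interval $[t_j-4,t_{j+1}-4)$. It contains stage $j$ and the first half of connector $j$. Choose $j_*\in\{1,\dots,K-1\}$ such that the expected number of queries in slab $j_*$ is at most $2Q/K$. Let $E_0$ be the event that there are more than $20Q/K$ such queries. Then $\Pr(E_0)\le1/10$.

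We compare the actual run with two others, each limited to $Q$ queries.
\begin{itemize}
\item In \emph{run 1} we delete the connectors $j\ge j_*$, and the trees and funnels of the stages $j>j_*$.
\item In \emph{run 2} we also delete the trail of the true box of stage $j_*$. In Regime I we further delete the trails of the true boxes of all stages $j>j_*$.
\end{itemize}

In Regime I, let $E_1$ be the event that run 1 touches the trail of the true box of some stage $j>j_*$. In Regime II, let $E_1$ be empty. To bound $\Pr(E_1)$, fix a box $(j,k)$ with $j>j_*$, and let $N_{jk}$ be the number of queries of run 1 in it. Condition on everything except the word and the residues of its trail. No other piece present in run 1 depends on them. If this trail is deleted too, the queries become deterministic; say that $N_0$ of them lie in the box.

By (a), run 1 touches this trail with probability at most $\min\{1,qN_0\}$. Let $N_1=\min\{N_0,\lfloor1/(2q)\rfloor\}$. With probability at least $1/2$, none of the first $N_1$ of those queries touches the trail, and then $N_{jk}\ge N_1$. Hence the probability of touching it is at most $4qN_1\le8q\,\E N_{jk}$. The resulting bound by $8q\,\E N_{jk}$ persists when the conditioning is removed. Run 1 and the trails are independent of $k_j$, and $p^\nu\ge K$. Therefore
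\[\Pr(E_1)\le p^{-\nu}\sum_{j>j_*}\sum_k8q\,\E N_{jk}\le8qQ/K.\]

Given the true boxes, run 2 does not depend on $e_{j_*}$, on the offsets $o_j$ with $j>j_*$, or on the residues of deleted pieces. In Regime I it does not depend on the points $u_j$ with $j>j_*$ either. Thus (a)--(c) apply to its queries. Let $E_2$ be the event that, in run 2, at least one of the following happens:
\begin{itemize}
\item one of the first $20Q/K$ queries in slab $j_*$ touches the true trail of stage $j_*$ or the first half of connector $j_*$;
\item some query causes the event in (c) for some $j>j_*$.
\end{itemize}
A union bound gives $\Pr(E_2)\le41qQ/K$.

Suppose that the actual run touches the last tree. Consider its first query that touches a piece deleted in run 2. The three runs agree up to and including this query. If neither $E_0$ nor $E_1$ occurs, this query causes $E_2$. The probability of touching the last tree is therefore at most $1/10+49qQ/K\le1/5$.
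\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $F_i$ be the function on $\R^d$ that Lemma~\ref{L4}(iii) associates with $G_i$, and let $F=\frac1n\sum_iF_i$. By \eqref{mss}, Lemma~\ref{L4} and the chain rule, the root mean squares of the gradients and of the Hessians of the $F_i$ are $\lesssim\Lambda/(A\lambda^2)\approx(\lambda w)^{-2}$. By Lemma~\ref{L5}, $\|\nabla F\|\ge c/(A\lambda)$ outside the image of the last tree.

Identify the ball $\{|x|\le4R_0\}$ with a coordinate ball of $\M$ centered at $x_0$. Beyond the radius $3R_0$, replace $2|x|$ by a fixed smooth nondecreasing radial function that becomes constant, and extend it by that constant to $\M$. These outer points have values larger than $F(x_0)$.

The chart is fixed, so Riemannian gradients are comparable with Euclidean ones. Riemannian Hessians are bounded by $C(\|\nabla F_i\|+\|\nabla^2F_i\|)$. Multiply all components by a suitable factor $\approx A\lambda^2/\Lambda$. Then Assumption 1 holds, and Assumption 2 follows by integration along geodesics. Every $\eps$-solution lies in the last tree if $\eps\le\eps_K$, where
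\[\eps_K\approx\frac\lambda\Lambda\approx\frac1{K^{1/d}p\Lambda}.\]

Queries outside $\Psi(Z)$ give no information. Count the output as one more query; since trees have modulus $1$, a correct output touches the last tree. By Lemma~\ref{L6}, there is $Q_K\approx K\Lambda^2$ such that every algorithm with $Q_K$ queries succeeds with probability at most $1/5$ on some outcome of the random choices. Given $\eps$, choose $K$ with $\eps\le\eps_K\approx\eps$.

In Regime I,
\[\eps^{-1}\approx K^{79+2/\nu+1/d},\qquad Q_K\eps^2\approx K^{1-2/d-2/\nu}\ge K^{4/15}.\]
Since $79+2/\nu+1/d<80$, we obtain $Q_K\ge\eps^{-2-1/300}$ for small $\eps$. In Regime II, $\Lambda=K^{(d+1)/(d-9)}$, so
\[Q_K\approx K^{(3d-7)/(d-9)},\qquad\eps^{-1}\approx K^{(d^2+2d-9)/(d(d-9))}.\]
The ratio of the two exponents is $d(3d-7)/(d^2+2d-9)=a_d^-$.
\end{proof}

\subsection{Special case: spheres}

On a sphere, all stationary points can be hidden at once.

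\begin{corollary}\label{C1}
Let $\M=S^d$, with any smooth Riemannian metric. The bounds of Theorem~\ref{T3} hold for finding any point with $\|\grad f\|\le\eps$, whatever its value. Consequently, under Assumptions 1 and 2, the worst-case rate $\E\|\grad f\|^2\le C(\log Q)^C/Q$ after $Q$ queries is attainable if and only if $d\le5$.
\end{corollary}
\begin{proof}
Identify each closed hemisphere with $\{|x|\le3R_0\}$, with $|x|$ proportional to the angle from its pole. Use $F_i-6R_0$ on one hemisphere and $6R_0-F_i$ on the other. Since $F_i=2|x|$ near the boundary, the two functions join smoothly. After scaling, all $\eps$-stationary points lie in the two copies of the last tree. A query in either hemisphere is one query to the same Euclidean problem, so the proof of Theorem~\ref{T3} applies. For $d\ge6$ it gives a worst-case value $\E\|\grad f\|^2\ge cQ^{-600/601}$. For $d\le5$, use Theorem~\ref{T1} and Remark~\ref{R1}.
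\end{proof}

\section{Conclusions}

We have studied the search for a stationary point in the initial sublevel set, on a fixed closed manifold and with a mean-squared smooth stochastic oracle. Stored reference points improve polynomially on the cost $\eps^{-3}$ in every dimension. The cost $\tO(\eps^{-2})$ is attainable exactly when $d\le5$, and for large $d$ the possible gain in the exponent is $13/d+\mathcal O(d^{-2})$.

These results concern query complexity. Our algorithms store many reference points, and their constants grow at least exponentially with $d$. The exact exponent for $d\ge6$ remains open. We also do not know whether the critical dimension changes when every component is required to have a $1$-Lipschitz gradient.

\appendix
\section{Proofs of lemmas in Section 3 and Section 4}\label{app}

\begin{proof}[Proof of Lemma~\ref{L1}]
Consider the vectors $\Exp_x^{-1}(z)$ with $z\in\N_k$ and $\dist(x,z)\le4h_k$. If their convex hull does not contain $0$, some unit vector $v$ has negative inner product with all of them. Choose $z\in\N_k$ within $h_k$ of $\Exp_x(3h_kv)$. Then $\dist(x,z)\le4h_k$ and $\|\Exp_x^{-1}(z)-3h_kv\|\le2h_k$, which is a contradiction. Carath\'eodory's theorem gives the bound $d+1$.
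\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
The random variables in line 2 of Algorithm~\ref{A1} have means $\grad f(z)$ and $f(z)$, and bounded second moments. The variable in line 3 has mean $\grad f(z)-\Gamma_{z'}^z\grad f(z')$ and second moment at most $4h_k^2$. The variable in line 4 has mean
\[\sum_i\mu_i\big(f(p_i)-f(z)-\langle\grad f(z),v_i\rangle\big)=\sum_i\mu_if(p_i)-f(z).\]
By Assumption 2 and Minkowski's inequality, its second moment is at most $(8h_k)^4$.

We may regard the samples of all nodes as drawn in advance. There are polynomially many nodes in $1/\eps$. Hence all means have their prescribed accuracy with probability at least $1-\eps^2$. Parallel transport is isometric and the stencils are convex combinations, so the errors at most add from level to level. At the finest levels they are at most $\eps/16$ and $\delta/2$. Line 5 adds at most $h_{k_V}\le\eps/16$ to the gradient error. By Taylor's formula and $\sum_i\mu_iv_i=0$, it adds at most $8h_{k_f}^2\le\delta/2$ to the value error. This proves \eqref{good}.

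An evaluation at $x$ uses only those nodes of level $k$ that lie within $\sum_{j\ge k}4h_j=8h_k$ of $x$. A gradient node costs $\tO(h_k^2/\eps^2)$ queries, because $h_k\ge c\eps$. A value node costs $\tO(h_k^4/\delta^2)$ queries, because $h_k^2\ge c\delta$. Summing over the levels and using \eqref{nets} gives \eqref{cost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Write $x=(x_1,x')$ and call $x_1$ the height.

\emph{Step 1: the curve.} Choose an even integer $N$ with $T/R\le N^d\le CT/R$. Then $N\approx K^{1/d}$. Let $z_0,\dots,z_{N^d}$ run $N$ times around a Hamiltonian cycle of the grid $\{0,\dots,N-1\}^\nu$, starting and ending at $0$. Join the points $(3+i/N^d,z_i/N)$ in order. Attach a vertical ray below the first point and another above the last point.

Consecutive edges have directions with nonnegative inner product. Nonconsecutive edges are at least $1/(2N)$ apart. Indeed, either their horizontal projections are disjoint, or at least $N^\nu-2$ edges lie between them and their heights differ by at least $1/(2N)$.

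Convolve the arclength parametrization with a smooth bump of width $1/(100N)$. The new velocity is a convex combination of two consecutive directions, so its norm is at least $1/\sqrt2$. Reparametrize by arclength and call the curve $\gamma$. Then $|\gamma''|\le CN$ and $|\gamma'''|\le CN^2$. Near each corner the curve advances along the bisector of the two directions. Together with the separation of the edges, this shows that its normal tube of radius $c/N$ is embedded.

The vertical velocity satisfies $\gamma_1'\ge cN^{1-d}$ everywhere. It is at most $CN^{1-d}$ on a middle portion of length at least $N^{d-1}/2$. Put $\lambda=c'/(NR)$ with $c'$ small, and choose the origin so that $[0,\lambda T]$ lies in this middle portion. The function $a(t)=\gamma_1(\lambda t)$ satisfies $c/T\le a'\le\lambda$ everywhere. On $[0,T]$ it satisfies $a'\le C/T$ and $3\le a\le4$. Take $A=CL^2T$ and $B=Aa$. This gives (i).

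\emph{Step 2: the tube.} Choose an orthonormal normal frame with $E_k'=-\langle E_k,\gamma''\rangle\gamma'$. For $t\in\R$ and $|y|\le2R$, put
\[\Psi(t,y)=\gamma(\lambda t)+\lambda\sum_ky_kE_k(\lambda t).\]
Then $\partial_t\Psi$ equals $\lambda\gamma'$ times a factor in $[1/2,2]$, and (ii) follows. In particular $\partial_t\Psi_1\ge a'/2$. On the vertical parts, $\Psi_1=a(t)$ and $|x'|=\lambda|y|$.

\emph{Step 3: the function.} Let $a_0(u)=(1+u^2)/2$ for $|u|\le1$ and $a_0(u)=|u|$ otherwise. For a small constant $\eta>0$, start from
\begin{equation}\label{start}
 a_0(x_1)+\eta\,\chi(|x_1|)\sqrt{|x'|^2+\lambda^2w^2}.
\end{equation}
Inside the tube, subtract $\chi(|y|/R)(\Psi_1(t,y)-a(t))$. This term vanishes on the vertical parts, and it makes the function equal to $a(t)$ for $|y|\le R$ on the winding part. For $t\le0$, subtract also $(a_0(a(t))+a(t))\omega(y)$. This term vanishes for $a\le-1$ and equals $2a\omega$ for $a\ge1$. Call the result $F_0$. Property (iii) and the bound $F_0(0)\le1$ are immediate. The upper bounds in (iv) follow by differentiation on $\{|x|\le2R_0\}$.

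We bound the gradient from below on this ball. Suppose first that $|x_1|\le1$. If $|x'|\le\lambda w$, then $\partial_1F_0=-1$. Otherwise the derivative in the direction $x'/|x'|$ is at least $\eta/\sqrt2$, because $\omega$ is radially nonincreasing and $a_0(x_1)+x_1\ge0$.

Now let $|x_1|\ge1$, and omit the second term of \eqref{start} for the moment. Outside the tube, and also for $x_1\le-1$, the gradient has norm $1$. In the rest of the tube, away from the valley, the $t$-derivative is a convex combination of $a'$ and $\partial_t\Psi_1$, so it is at least $a'/2$. In the valley the function is $a(1-2\omega)$. Its $t$-derivative has absolute value at least $a'/2$ unless $\omega\in[1/4,3/4]$. In that case \eqref{chi} gives a $y$-gradient of norm at least $c/s\ge ca'$.

The gradient in the $x$ coordinates is therefore at least $ca'/\lambda$ in the tube. This is at least $c/(A\lambda)$ everywhere, and it is at least $c$ for $|x_1|\le2$. The omitted term has gradient at most $C\eta$ and vanishes for $|x_1|\ge2$. For small $\eta$ it does not affect the bound. Note also that $A\lambda\ge1$.

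\emph{Step 4: the exterior.} On $R_0\le|x|\le2R_0$, the function $F_0$ equals \eqref{start}. There it is at most $2|x|$. Its derivative in the direction $x/|x|$ is at least $c\eta$, as one sees by treating $|x_1|\le1$ and $|x_1|\ge1$ separately. Replace $F_0$ by
\[\chi(|x|/R_0)F_0+(1-\chi(|x|/R_0))\,2|x|.\]
The radial derivative remains bounded below, and (iv) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
Let $H$ be the sum of all trails in \eqref{G}, and let $G^\circ=B-DX-H$ be the objective without funnels. For a direction $v=(1,v')$,
\begin{equation}\label{dv}
 \partial_vG^\circ=\underbrace{(1-X)B'+X\varphi'-\partial_vH}_{=:W_v}-D\,\partial_vX.
\end{equation}
Within a stage we measure time from $t_j$. Put $\theta=L^{-3}$. We use only three kinds of directions: $v'=0$, the velocity of a lane, and the velocity of a connector. All of them satisfy $|v|\le C$. Wherever a trail is present they satisfy $|v'|\le C\rho$, and so
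\begin{equation}\label{Hb}
 |\partial_vH|\le CL,\qquad|\nabla_yH|+|\nabla_y\partial_vH|\le CL/\rho\le CL/\sigma.
\end{equation}
Since $|\varphi'|\le B'$ and $B'\ge L^2$, it follows that
\begin{equation}\label{rim}
 W_v\ge L^2/4\qquad\text{whenever }X\le1/4.
\end{equation}
Where $X=0$ we have $\nabla X=0$, so $\partial_tG^\circ\ge L^2/4$ there. The funnels change the gradient by at most $Cc_0$. Hence it remains to treat points with $X>0$.

\emph{Step 1: slopes along the lanes.} Consider the true box, and ignore the offset $o_j$ at first. During level $\ell$, write $m=m_\ell$, $\bar m=\bar m_\ell$ and $b=b_\ell$. On the true lane,
\[H=3(t+5)+\zeta,\qquad\zeta=(m-\bar m)/\rho.\]
By \eqref{lag}, $0\le\zeta\le1$ and $\zeta'\ge-1$. So $H$ increases at rate at least $2$ along the true lane.

Its sibling lies outside the trail when $m\ge b/2$. For $w\le m\le b/2$, the value on the sibling is
\[H=\chi(\zeta)(3(t+5)-\zeta),\qquad\zeta=(m+\bar m)/\rho,\qquad\zeta'\ge32.\]
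Thus $H$ is nonincreasing along the sibling once $m\ge w$. By (S), all other lanes lie outside the trail. For $t\in[-3,0]\cup[L,L+3]$, we have $H=3(t+5)$ within $\sigma/40$ of the true root or true leaf, and $H=0$ near the other leaves.

Now restore the offset. A point within $Cw$ of a lane of the tree is within $C\sigma L^{-3}$ of the corresponding lane without offset. By \eqref{Hb}, this changes $\partial_vH$ by $\mathcal O(L^{-2})$. For $t\in[-1,L+1]$ we have $\varphi'=1$. At such a point with $X\ge1-\theta$, the velocity of the lane therefore gives
\begin{equation}\label{floor}
 W_v\le-\tfrac12\ \text{ for the true lane},\qquad W_v\ge\tfrac12\ \text{ for a wrong lane}.
\end{equation}
For the sibling of the true lane, the second bound is asserted only when $m\ge w$.

\emph{Step 2: the times $t\in[-1,L+1]$.} Here $X$ is a translate of $Y$. During a level, let $\eta$ be the coordinate being split, measured from the parent. Direct differentiation of $J$ gives three cases.
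\begin{enumerate}
\item[(A)] $t\notin[0,L]$ or $m\ge2w$. The profile moves rigidly with one nearby lane, and $\partial_vX=0$ for its velocity.
\item[(B)] $m<2w$ and $|\eta|\ge m-w$. Then $J=\chi((|\eta|-m)/w)$. We have $\partial_vX\ge0$ for the velocities of both children, with equality for the child on the side of $\eta$.
\item[(C)] $m<2w$ and $|\eta|<m-w$. Then $m>w$, and $\partial_vX\le0$ for the velocities of both children.
\end{enumerate}
In cases (B) and (C), the point is within $Cw$ of both children.

Suppose that $X\le1/4$. Each case offers a direction with $\partial_vX\le0$. By \eqref{dv} and \eqref{rim}, $\partial_vG^\circ\ge1$.

Suppose that $X\ge1-\theta$. In case (A), use the nearby lane. In case (B), use the true child if there is one, and otherwise the child with $\partial_vX=0$. In case (C), use a wrong child. Each time the term $-D\partial_vX$ vanishes or has the sign of $W_v$. By \eqref{floor}, $|\partial_vG^\circ|\ge1/2$.

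Suppose finally that $1/4<X<1-\theta$. All $\nu$ factors of $X$ exceed $1/4$, and one of them is at most $1-\theta/\nu$. If that factor is a single value of $\chi$, then \eqref{chi} gives $D|\nabla_yX|\ge cD\sqrt\theta/w$. This exceeds $|\nabla_yH|+1$ by \eqref{Hb}.

Otherwise that factor is $J=1-J_1J_2$ in case (C), where $J_{1,2}=1-\chi((m\mp\eta)/w)$. Both $J_1$ and $J_2$ are at least $\theta/\nu$, and one is at most $\sqrt3/2$. Hence $-\partial_mJ\ge c\theta^2/w$. Since $m'=4b\ge w$, we obtain $\partial_tG^\circ\ge cD\theta^2-CL^2\ge1$.

\emph{Step 3: the times with $\beta_j=1$.} Here $X=\omega(y-g_j(t))$. Take $v=(1,g_j')$, so that $\partial_vX=0$. If $X\le1/4$, use \eqref{rim}. If $1/4<X<1-\theta$, then $D|\nabla_yX|\ge cD\sqrt\theta/s\ge|\nabla_yH|+1$.

Let $X\ge1-\theta$. If $\kappa>0$, then $\partial_vH=3$ and $\varphi'\le1$, so $W_v\le-1$. If $\kappa=0$, then $\varphi'=-B'$, and \eqref{Hb} again gives $W_v\le-1$.

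Steps 2 and 3 show that $\|\nabla G^\circ\|\ge c$ at those times. For small $c_0$, the same holds for $G$ with a smaller constant.

\emph{Step 4: the exchange times $t\in[-2,-1]\cup[L+1,L+2]$.} At these times the lanes and the connector are at rest, $\varphi'=1$, and the funnels do not depend on $t$. The final exchange interval of stage $K$ needs no argument, because its points with $X>0$ lie in the last tree.

At a wrong leaf, $H=0$ and $\partial_tX\le0$. Hence $\partial_tG\ge(1-X)B'+X\ge1$.

It remains to consider the neighborhood of the true root or true leaf $y_*$. There $X=(1-\beta)Y+\beta\omega$, with both profiles centered at $y_*$, and $H=3(t+5)$. Put $r=|y-y_*|$. The function $X$ is nonincreasing along rays from $y_*$.
\begin{itemize}
\item If $r\le w$, then $X=1$ throughout the exchange, and $\partial_tG=-2$.
\item If $w\le r\le\tau_*$, some funnel has $r/\tau\in[2^{1/3},2^{2/3}]$. It contributes at least $cc_0$ to $\partial_rG$, and all other contributions are nonnegative.
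\item If $r>\tau_*$ and $X>0$, then $Y=0$ and $r<s+w$. This occurs only in Regime I, where $\tau_*\ge Ds^2$. We have $X=\beta\omega$ and $|\beta'|\le\pi\sqrt\beta$. If $D\sqrt\beta\,\omega\le1$, then $X\le1/4$ and $D|\partial_tX|\le\pi$, so \eqref{rim} gives $\partial_tG\ge1$. Otherwise, using $-\partial_r\omega\ge c\sqrt\omega\,(r-w)/s^2$, we get
\[\partial_rG\ge\frac{cD\beta\sqrt\omega\,\tau_*}{s^2}\ge c\,(D\sqrt\beta\,\omega)^2\frac{\tau_*}{Ds^2}\ge c.\]
\end{itemize}
This covers all points of $Z$ outside the last tree.
\end{proof}

\end{document}
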